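# When Does Regularization Preserve the Strong Consistency of Least Squares?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares under martingale difference noise, subject to a regularization constraint that the true coefficient vector satisfies. We ask whether such a correct constraint can destroy strong consistency. For fixed designs, we prove that polyhedra and the constraints $\|Ab\|_q\le r$, $1\le q\le\infty$, cannot: they keep the minimal excitation condition and the rate of Lai, Robbins and Wei. Best subset selection and the group LASSO can. More generally, a closed cone preserves strong consistency if and only if it is a convex polyhedron. When three or more regressors may depend on past outputs, a convex constraint of dimension at least two preserves strong consistency if and only if the true vector lies on no segment of its boundary. We also find the excitation thresholds at which failures begin, and give a feedback system in which ordinary least squares converges to the truth while the LASSO converges to a wrong vector.

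## I. Introduction

*Regularized linear regression* minimizes the squared residuals over a set $C$ that encodes prior knowledge of the coefficients. The constraint $\|b\|_q\le r$ gives ridge regression for $q=2$, the LASSO for $q=1$, and best subset selection for $q=0$. We focus on a basic question. If ordinary least squares (OLS) is strongly consistent and $C$ contains the true vector, must the regularized estimate be strongly consistent too?

The theory of OLS is stated through the extreme eigenvalues $\lambda_{\min}(n)$ and $\lambda_{\max}(n)$ of the Gram matrix. For deterministic regressors, $\lambda_{\min}(n)\to\infty$ suffices. This was shown for Gaussian noise in [2] and for martingale difference noise in [3], with a rate that does not involve $\lambda_{\max}(n)$. For regressors generated by feedback, [4] proves consistency when $\log\lambda_{\max}(n)=o(\lambda_{\min}(n))$ and shows that this condition cannot be weakened.

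Less is known under constraints. In their work on mixed linear regression, Wang and Paschalidis [1] treat a single cluster with $q\in\{0,1,2\}$. They obtain the error bound $O(\sqrt{\lambda_{\max}\log\lambda_{\max}}/\lambda_{\min})$ and observe that it is slower than the OLS rate. This leaves open whether regularization has a real cost.

The literature on nonlinear least squares does not settle the matter. Wu [5] shows that the minimal condition suffices for a finite parameter set. For general sets, [5] and [6] add growth conditions, [7] takes the parameter set to be open, and [8] uses an iterated logarithm condition on finite design spaces. Limit distributions under constraints are derived in [10], [11]. Constrained least squares can also have suboptimal risk [12], and tightening a correct convex constraint can raise the risk [13]. Those are finite-sample effects and do not concern consistency.

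In this paper, we show that the answer depends on the shape of $C$ and on the presence of feedback. With at least three regressors, the three regularizers of [1] behave in three different ways.

| Is strong consistency always preserved? | Fixed design | Feedback |
|---|---|---|
| Ridge ($q=2$) | yes | yes |
| LASSO ($q=1$) | yes | no |
| Best subset ($q=0$) | no | no |

These are special cases of a maximal inequality for constrained least squares (Theorem 1) and of geometric classifications (Theorems 2 and 3). To our knowledge, these results are new.

Our positive results use the recursive residuals of [3] and the representation of ridge estimates as averages of submodel estimates, due to Leamer and Chamberlain [14]. Our fixed-design counterexamples rest on a linear map that fails to be open on $C$, a property studied in convex geometry in [15].

Sec. II sets up the problem, Sec. III contains the main results, Sec. IV works out an example, and Sec. V concludes.

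**Notation.** A prime denotes transpose, $\|\cdot\|$ is the Euclidean norm, and $\|h\|_V^2=h'Vh$. We write $\preceq$ for the semidefinite order, $\partial C$ for the boundary of $C$ in $\mathbb R^d$, $1_J$ for the indicator vector of a set $J$ of coordinates, and $1_k=1_{\{k\}}$. A cone is a set closed under multiplication by nonnegative scalars; it need not be convex.

## II. Problem Formulation

The data $(x_i,y_i)\in\mathbb R^{d+1}$ satisfy $y_i=x_i'\beta+\epsilon_i$. Given a closed set $C$ containing $\beta$, let $\beta^n$ be any solution of

$$\min_{b\in C}\ \sum_{i\le n}(y_i-x_i'b)^2. \tag{1}$$

Put $V_n=\sum_{i\le n}x_ix_i'$ and $S_n=\sum_{i\le n}x_i\epsilon_i$. We consider only those $n$ for which $V_n$ is nonsingular. The OLS error is $e_n=V_n^{-1}S_n$. The regularized error $h_n=\beta^n-\beta$ minimizes $\|h-e_n\|_{V_n}$ over $D=C-\beta$.

We use the following assumptions, for a filtration $\{\mathscr F_i\}$.

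- **(A1)** Each $x_i$ is $\mathscr F_{i-1}$-measurable, and $\lambda_{\min}(n)\to\infty$ a.s.
- **(A2)** $\{\epsilon_i,\mathscr F_i\}$ is a martingale difference sequence, and $\sup_i\mathsf E[\epsilon_i^2\mid\mathscr F_{i-1}]<\infty$ a.s.
- **(A3)** As (A2), with $|\epsilon_i|^\alpha$ in place of $\epsilon_i^2$ for some $\alpha>2$.

**Definition.** The set $C$ is *harmless at $\beta$ under feedback* if (A1), (A2) and $e_n\to0$ a.s. together imply $h_n\to0$ a.s. It is *harmless at $\beta$ for fixed designs* if this implication holds whenever the $x_i$ are deterministic. It is *harmless* if it is harmless at each of its points.

For fixed designs, $e_n\to0$ a.s. follows from (A1) and (A2) by [3]. We need three lemmata.

**Lemma 1** ([4]). *Let $Q_n=\|e_n\|_{V_n}^2$. Under (A1) and (A2), $Q_n=O((\log\lambda_{\max}(n))^{1+\delta})$ a.s. for every $\delta>0$. Under (A1) and (A3), one may take $\delta=0$.*

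For a subspace $L$ with basis matrix $B$ and a positive definite $W$, let $\Sigma^L(W)=B(B'WB)^{-1}B'$, with $\Sigma^{\{0\}}=0$. Put $\Sigma_n^L=\Sigma^L(V_n)$ and $e_n^L=\Sigma_n^LS_n$. Thus $e_n^L$ is the least squares error under the constraint $b\in\beta+L$. The matrices $\Sigma_n^L$ decrease in $n$, and $\Sigma_n^L\preceq V_n^{-1}$.

**Lemma 2** (cf. [14]). *Given finitely many vectors $a_k$, let $\mathcal L$ be the family of subspaces $\{h:a_k'h=0,\ k\in J\}$ over all index sets $J$. If $M=\sum_k\gamma_ka_ka_k'$ with $\gamma_k\ge0$, and $L_0\in\mathcal L$, then $\Sigma^{L_0}(V_n+M)$ is a convex combination of the $\Sigma_n^L$, $L\in\mathcal L$.*

*Proof.* With $\Sigma=\Sigma^L(W)$, the Sherman–Morrison formula gives

$$\Sigma^L(W+\gamma aa')=\Sigma-\frac{\gamma\,\Sigma aa'\Sigma}{1+\gamma a'\Sigma a}.$$

This lies on the segment from $\Sigma$ to its limit as $\gamma\to\infty$, which is $\Sigma^{L\cap a^\perp}(W)$. Remove the terms of $M$ one at a time. ∎

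The next lemma is a quantitative form of the argument in [3].

**Lemma 3.** *Let the $x_i$ be deterministic and the $\epsilon_i$ be martingale differences with $\mathsf E\epsilon_i^2\le\sigma^2$. Fix a subspace $L$ and a vector $a\not\perp L$, and put $v_n=a'\Sigma_n^La$. There is a constant $K_d$ such that, for all $m$ and all $\gamma>0$,*

$$\mathsf E\sup_{n\ge m}(a'e_n^L)^2\le K_d\sigma^2a'V_m^{-1}a, \tag{2}$$

$$\mathsf E\sup_n\ \min\{\gamma,\ \gamma^{-1}v_n^{-2}\}\,(a'e_n^L)^2\le K_d\sigma^2. \tag{3}$$

*Proof.* Say that a random sequence $\eta$ has property $\mathrm M(A)$ if

$$\mathsf E\sup_n\Big(\sum_{i\le n}c_i\eta_i\Big)^2\le A^2\|c\|^2$$

for every deterministic sequence $c$. It suffices to check finitely supported $c$. By Doob's inequality, $\epsilon$ has property $\mathrm M(2\sigma)$.

Given deterministic reals $z_i$, put $s_i=\sum_{j\le i}z_j^2$ and $T_i=\sum_{j\le i}z_j\eta_j$. Define the recursive residuals by $\tilde\eta_i=\eta_i$ if $s_i=0$, by $\tilde\eta_i=0$ if $s_{i-1}=0<s_i$, and otherwise by

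$$\tilde\eta_i=\frac{s_{i-1}\eta_i-z_iT_{i-1}}{\sqrt{s_{i-1}s_i}}.$$

The map $\eta\mapsto\tilde\eta$ is linear, and $\sum_{i\le n}\tilde\eta_i^2=\min_t\sum_{i\le n}(\eta_i-tz_i)^2$ for every $n$.

We claim that this map takes $\mathrm M(A)$ to $\mathrm M(9A)$. Let $R_j=\sum_{i>j}c_iz_i/\sqrt{s_{i-1}s_i}$ if $s_j>0$, and $R_j=0$ otherwise. Exchanging sums gives, with deterministic $\theta_i\in[0,1]$,

$$\sum_{i\le n}c_i\tilde\eta_i=\sum_{i\le n}c_i\theta_i\eta_i-\sum_{i\le n}z_iR_i\eta_i+R_nT_n .$$

For $k\in\mathbb Z$ let

$$I_k=\{j:4^k\le s_j<4^{k+1}\},\qquad b_k^2=\sum_{i-1\in I_k}c_i^2,\qquad B_k=\sum_{l\ge k}2^{k-l}b_l .$$

Young's inequality gives $\sum_kB_k^2\le4\|c\|^2$. Since $z_i^2/(s_{i-1}s_i)=1/s_{i-1}-1/s_i$, Cauchy–Schwarz on each block gives $|R_j|\le2^{-k}B_k$ for $j\in I_k$. Hence $\sum_jz_j^2R_j^2\le16\|c\|^2$, and

$$\mathsf E\sup_n(R_nT_n)^2\le\sum_k4^{-k}B_k^2\cdot A^24^{k+1}\le16A^2\|c\|^2 .$$

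Minkowski's inequality proves the claim.

Choose a basis of $L$ in which $a'h$ is the last coordinate. Eliminate the other regressors one at a time, applying the map above to the noise and to the remaining regressors. This yields deterministic $u_i$ and a sequence $w$ with property $\mathrm M(A)$, $A=2\cdot9^{d-1}\sigma$, such that

$$\sum_{i\le n}u_i^2=1/v_n,\qquad a'e_n^L=v_n\sum_{i\le n}u_iw_i .$$

So, for every $v>0$,

$$\mathsf E\sup\{(a'e_n^L)^2/v_n:\ v/4<v_n\le v\}\le4A^2 .$$

Summing over $v=4^{-j}v_m$, $j\ge0$, gives (2). Summing over $v=4^j/\gamma$, $j\in\mathbb Z$, gives (3). ∎

If $a\perp L$, then $a'e_n^L=0$, and we take the corresponding terms below to be zero.

## III. Main Results

### A. Fixed design case

The following theorem allows any matrix $A$. It therefore covers unpenalized intercepts and penalties on differences.

**Theorem 1.** *Let $A$ have $p$ rows, and let $C$ be a polyhedron $\{b:Ab\le c\}$ or a set $\{b:\|Ab\|_q\le r\}$ with $1\le q\le\infty$. Let the $x_i$ be deterministic and satisfy (A1).*

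*(i) If the $\epsilon_i$ are martingale differences with $\mathsf E\epsilon_i^2\le\sigma^2$, then for all $\beta\in C$, $f\in\mathbb R^d$, $m$ and $t>0$,*

$$\mathsf P\Big(\sup_{n\ge m}|f'h_n|>t\Big)\le\frac{K\sigma^2f'V_m^{-1}f}{t^2}, \tag{4}$$

*where $K$ depends only on $d$, $p$ and $q$.*

*(ii) Under (A2), for $f\ne0$, $v_n=f'V_n^{-1}f$ and every $\delta>0$,*

$$f'h_n=o\big(v_n^{1/2}|\log v_n|^{1/2+\delta}\big)\quad\text{a.s.}$$

*In particular, $\|h_n\|=o(\lambda_{\min}^{-1/2}(\log\lambda_{\min})^{1/2+\delta})$ a.s., and $C$ is harmless for fixed designs.*

*Proof.* The constants in $\lesssim$ and $\gtrsim$ depend only on $d,p,q$. We drop the index $n$ when it is fixed.

*Step 1: polyhedra.* This includes $q\in\{1,\infty\}$ and $r=0$. Write $D=\{h:a_k'h\le s_k\text{ for all }k\}$, where $s_k\ge0$. The optimality conditions are

$$Vh-S+\sum_k\mu_ka_k=0,\qquad \mu_k\ge0,\qquad a_k'h=s_k\ \text{ if }\mu_k>0 .$$

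Let $M=\sum_{s_k>0}(\mu_k/s_k)a_ka_k'$. Let $L_0$ be the orthogonal complement of those $a_k$ with $s_k=0<\mu_k$. Then $h\in L_0$ and $(V+M)h-S\perp L_0$, so $h=\Sigma^{L_0}(V+M)S$. By Lemma 2, $h_n$ is a convex combination of the $e_n^L$, $L\in\mathcal L$. Now (2) gives (4).

*Step 2: optimality conditions for $1<q<\infty$ and $r>0$.* Let $a_k'$ be the rows of $A$, let $\Phi(b)=\sum_k|a_k'b|^q$, and let $\nu=\nabla\Phi(\beta)$. Then

$$\Phi(\beta+h)=\Phi(\beta)+\nu'h+\sum_k\psi_k(a_k'h),$$

where each $\psi_k$ is strictly convex and continuously differentiable, with $\psi_k(0)=\psi_k'(0)=0$. There is $\theta=\theta(q)\in(0,1)$ such that

$$\psi_k(\tau)\le\theta^4\,\tau\psi_k'(\tau)\quad\text{for all }\tau. \tag{5}$$

Indeed, by scaling we may assume $a_k'\beta\in\{0,1\}$. In the first case $\psi_k/(\tau\psi_k')=1/q$. In the second, this ratio is continuous and less than $1$, with limits $1/2$ at $0$ and $1/q$ at $\pm\infty$.

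Let $\mathcal L$ be the family generated by $a_1,\dots,a_p,\nu$. By (2), the event

$$\sup_{n\ge m}\ \max_{L\in\mathcal L}|f'e_n^L|\le(1-\theta^2)t/4 \tag{6}$$

fails with probability $\lesssim\sigma^2f'V_m^{-1}f/t^2$. Suppose from now on that (6) holds and that $|f'h_n|>t$ for some $n\ge m$.

For some $\mu\ge0$ we have $Vh-S+\mu\nabla\Phi(\beta+h)=0$. Put $\tau_k=a_k'h$ and $\gamma_k=\mu\psi_k'(\tau_k)/\tau_k$, with $\gamma_k=0$ if $\tau_k=0$. Put $M=\sum_k\gamma_ka_ka_k'$. By Lemma 2, $\tilde\Sigma=(V+M)^{-1}$ is a convex combination $\sum_L\omega_L\Sigma^L$. The optimality condition becomes

$$h=\tilde e-g,\qquad \tilde e=\tilde\Sigma S,\qquad g=\mu\tilde\Sigma\nu .$$

By (6), $|f'g|>t/2$. In particular $\mu>0$, so the constraint is active and $-\nu'h\le\sum_k\psi_k(\tau_k)$.

*Step 3: some coordinate has a large standardized error.* Put

$$H=\|h\|_M,\qquad G^2=\|g\|_{V+M}^2=\mu\nu'g>0 .$$

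The vector $\tilde e-(\nu'\tilde e/\nu'g)\,g$ equals $\Sigma^{\nu^\perp}(V+M)S$. By Lemma 2, both it and $\tilde e$ are convex combinations of the $e^L$. Subtracting them and using (6) gives $|\nu'\tilde e/\nu'g|\le1-\theta^2$. With (5), this yields

$$G^2=\mu\nu'\tilde e-\mu\nu'h\le(1-\theta^2)G^2+\theta^4H^2 .$$

Hence $G\le\theta H$, and

$$\sum_k\gamma_k\tau_k\,a_k'\tilde e=h'M(h+g)\ge(1-\theta)H^2 .$$

Choose $k$ giving the largest term, and put $u=\sqrt{\gamma_k}|\tau_k|\in(0,H]$. Then

$$\sqrt{\gamma_k}\,|a_k'\tilde e|\gtrsim H^2/u\ge\max\{u,\ G^2/u\}.$$

Define

$$W_k(\gamma)=\max_{L\in\mathcal L}\ \sup_n\ \min\Big\{\sqrt\gamma,\ \frac1{\sqrt\gamma\,a_k'\Sigma_n^La_k}\Big\}\,|a_k'e_n^L| .$$

By (3), $\mathsf E\,W_k(\gamma)^2\lesssim\sigma^2$ for each deterministic $\gamma$. Since $\omega_L\le1$ and $\omega_La_k'\Sigma^La_k\le a_k'\tilde\Sigma a_k\le1/\gamma_k$, we obtain

$$W_k(\gamma_k)\gtrsim\max\{u,\ G^2/u\}. \tag{7}$$

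*Step 4: a lower bound on $G$.* For $L\in\mathcal L$ with $\nu\not\perp L$, put $s_n^L=(\nu'\Sigma_n^L\nu)^{1/2}$, which decreases to zero. For $j\in\mathbb Z$ let

$$\rho_{L,j}=\max\{|f'\Sigma_n^L\nu|/s_n^L:\ n\ge m,\ 2^{-j-1}<s_n^L\le2^{-j}\},$$

with value zero if the block is empty. These numbers are deterministic, and we claim that

$$\sum_j\rho_{L,j}^2\le16f'V_m^{-1}f. \tag{8}$$

Let $n_j$ attain the maximum in a nonempty block $j$. Put $\Delta_j=\Sigma_{n_j}^L-\Sigma_{n_{j'}}^L\succeq0$, where $j'$ is the next nonempty block, and put $\Delta_j=0$ for empty blocks. Then $\Sigma_{n_j}^L=\sum_{l\ge j}\Delta_l$ and $\nu'\Delta_l\nu\le4^{-l}$. So

$$\rho_{L,j}\le2\sum_{l\ge j}2^{j-l}(f'\Delta_lf)^{1/2},$$

and Young's inequality gives (8).

Return to the time $n$ of Step 2. Since $|f'g|>t/2$, some $L$ satisfies $\mu\omega_L|f'\Sigma_n^L\nu|\gtrsim t$. Let $j$ be the block containing $n$, and put $T=t/\rho_{L,j}$. Then $\mu\omega_L2^{-j}\gtrsim T$. Using $\omega_L\le1$ and $G^2\ge\mu^2\omega_L(s_n^L)^2$, we get

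$$\mu2^{-j}\gtrsim T,\qquad G^2\gtrsim\mu2^{-j}T. \tag{9}$$

*Step 5: union bound.* Round $\mu$ and $u$ down to powers of two, $\mu_0$ and $u_0$. We have $u^2/\mu=\tau_k\psi_k'(\tau_k)$, and $|\psi_k'(\tau)|$ increases with $|\tau|$ on each half-line. So $(k,\operatorname{sign}\tau_k,\mu_0,u_0)$ determines $|\tau_k|$ within a factor $8$, and $\gamma_k=u^2/\tau_k^2$ within a factor $256$. Fix a deterministic representative $\gamma_0$ for each such tuple that can occur. Then $W_k(\gamma_0)\ge W_k(\gamma_k)/16$.

By (7) and (9), some tuple $(L,j,k,\pm,\mu_0,u_0)$ with $\mu_02^{-j}\gtrsim T$ satisfies

$$W_k(\gamma_0)\gtrsim\max\{u_0,\ B/u_0\},\qquad B=\mu_02^{-j}T .$$

For a given tuple, Chebyshev's inequality bounds the probability of this by a constant times $\sigma^2\min\{u_0^{-2},u_0^2/B^2\}$. The sum over $u_0$ is $\lesssim\sigma^2/B$. The sum of that over the admissible $\mu_0$ is $\lesssim\sigma^2/T^2=\sigma^2\rho_{L,j}^2/t^2$. Summing over $j$ by (8), and over the finitely many $(L,k,\pm)$, proves (4).

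*Step 6: the rate.* Replace $\epsilon_i$ by $\epsilon_i\mathbf 1\{\mathsf E[\epsilon_i^2\mid\mathscr F_{i-1}]\le\sigma^2\}$. By (A2), this changes no term on an event whose probability tends to one as $\sigma\to\infty$. Apply (4) with $m$ the first index such that $v_m\le2^{-j}$, and with $t^2=2^{-j}j^{1+\delta}$. The Borel–Cantelli lemma gives (ii). ∎

**Remark 1.** Part (ii) is the OLS rate of [3], for each linear functional. Consistency for polyhedra follows easily from [3], since the solution is an OLS estimate on a face. The work lies in the curved case, where the multiplier $\mu$ depends on the data.

### B. Counterexamples for fixed designs

The next lemma isolates the mechanism of failure. The coordinate along a direction $v$ is measured poorly, while the other coordinates are measured ever more precisely. A large fluctuation in the latter can then be fitted only by moving far along $v$.

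**Lemma 4.** *Suppose there are $v\ne0$, $\delta\in(0,1)$ and a bounded sequence $c_j\in D$ with $0<\operatorname{dist}(c_j,\mathbb Rv)\to0$, such that for all large $j$,*

$$tc_j+sv\notin D\quad\text{whenever }|t-1|\le\delta,\ s\in\mathbb R,\ \|tc_j+sv\|\le\delta. \tag{10}$$

*Then there is a deterministic design satisfying (A1) for which, under i.i.d. $N(0,1)$ noise, $\limsup\|h_n\|\ge\delta$ a.s.*

*Proof.* Use orthonormal coordinates $h=(w,z)$, with $w$ along $v$. Write $c_j=(w_j,g_j)$, so that $|w_j|\le R$ for some $R$ and $0\ne g_j\to0$. The set

$$Z=\{z:\ (w,z)\in D\text{ and }\|(w,z)\|\le\delta\text{ for some }w\}$$

is compact. By (10), it misses the segment $\{tg_j:|t-1|\le\delta\}$. Let $U_j$ be a symmetric matrix with eigenvector $g_j$ and eigenvalue $\|g_j\|^{-2}$, whose other eigenvalues are larger. If they are large enough, then

$$\|z-g_j\|_{U_j}\ge\delta\quad\text{for all }z\in Z .$$

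Pass to a subsequence with $U_j\succeq4^jU_{j-1}$.

Fix $\kappa>0$ with $\kappa R^2<\delta^2$, and put $\lambda_j=\sqrt{\log(j+1)}$. Every positive semidefinite matrix is a sum of $d$ matrices $xx'$. We can therefore add regressors in stages so that $V=\lambda_j\operatorname{diag}(\kappa,U_j)$ at the end of stage $j$.

At that time, write $e=(e_w,e_z)$ and $(\lambda_jU_j)^{1/2}e_z=\xi_j+\bar\xi_j$, where $\xi_j$ is the contribution of the noise in stage $j$. The $\xi_j$ are independent centered Gaussian vectors with covariances between $\frac34I$ and $I$. Also $\mathsf E\|\bar\xi_j\|^2\le d4^{-j}$, so $\bar\xi_j\to0$ a.s.

The vector $(\lambda_jU_j)^{1/2}g_j$ has norm $\sqrt{\lambda_j}$. So $\xi_j$ falls within distance one of it with probability at least $e^{-O(\lambda_j)}$, which is not summable. By Borel–Cantelli, a.s. $\|e_z-g_j\|_{U_j}\to0$ along a subsequence. Moreover, $e_w\to0$ by [3].

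Along this subsequence, $\|c_j-e\|_V^2/\lambda_j\le\kappa R^2+o(1)$. In contrast, $\|h-e\|_V^2/\lambda_j\ge\delta^2-o(1)$ uniformly over $h\in D$ with $\|h\|\le\delta$. No such $h$ is a minimizer. ∎

**Theorem 2.** *The following hold for fixed designs.*

1. *A closed cone is harmless if and only if it is a convex polyhedron.*
2. *A finite union of convex polytopes is harmless if and only if it is convex, finite, or contained in a line.*
3. *For integers $1\le r<d$, the set $\{\|b\|_0\le r\}$ fails to be harmless at each of its nonzero points.*
4. *For $d\ge2$ and $0<q<1$, the set $\{\sum_k|b_k|^q\le1\}$ is not harmless.*
5. *Suppose the coordinates are partitioned into groups $G$, at least two of which have two or more members. Then the group LASSO ball $\{\sum_G\|b_G\|\le1\}$ fails to be harmless at each of its boundary points.*

*Proof.* Every failure below follows from Lemma 4, with $\delta$ small and $j$ large.

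*Part 1.* Convex polyhedra are harmless by Theorem 1.

Suppose that the cone $C$ is not convex. Since it is closed, there are $a,c\in C$ whose open segment misses $C$. They are linearly independent, and no combination of them with two positive coefficients lies in $C$. Take $\beta=v=a$ and $c_j=c/j-a$. Then

$$\beta+tc_j+sv=(1-t+s)a+(t/j)c .$$

In the range of (10) both coefficients are positive, so (10) holds.

Suppose next that $C$ is convex but not polyhedral. Its intersection $C_0$ with the orthogonal complement of $C\cap(-C)$ is a pointed closed convex cone with infinitely many extreme rays. Choose unit generators $c_j$ of distinct extreme rays such that $c_j\to v$, $c_j\ne v$ and $c_j'v\ge0$. Take $\beta=0$. If $tc_j+sv\in C$ with $t\ge1/2$, then this point lies in $C_0$, and extremality forces $s\ge0$. Its norm is therefore at least $1/2$, and (10) holds with $\delta=1/4$.

*Part 2.* A convex union of polytopes is a polytope, so Theorem 1 applies. If $C$ is finite, then $c'S_n/c'V_nc\to0$ a.s. for each nonzero $c\in D$, so $0$ eventually beats every such $c$ (cf. [5]). If $D$ lies in a line $L$, then $\|h_n\|\le2\|e_n^L\|\to0$.

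Conversely, let $C$ be harmless. Near each of its points, $C$ coincides with a translate of a closed cone. That cone must be convex, because the nonconvex case of Part 1 applies with $a$ arbitrarily short. So $C$ is locally convex. The Tietze–Nakajima theorem [17] states that a closed, connected, locally convex set is convex. Hence each of the finitely many components of $C$ is convex.

Suppose $C$ is not convex, not finite, and not contained in a line. Then some component contains a segment $I$, and a different component $P$ contains a point off the line of $I$. Let $\Pi$ be the plane through this point and $I$, and let $c$ be the midpoint of $I$.

The smallest sector in $\Pi$ with apex $c$ that contains $P\cap\Pi$ has angle less than $\pi$. Both of its edges meet $P$, and one of them is not on the line of $I$. Let $\beta\in P$ lie on that edge, and put $v=c-\beta$. Then $P\cap\Pi$ lies on one closed side of the line $\beta+\mathbb Rv$. Let $\beta+c_j\in I$ tend to $c$ from the other side. The points $\beta+tc_j+sv$ with $t>0$ avoid $P$, and those close to $\beta$ avoid the other components. So (10) holds, a contradiction.

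*Part 3.* Say $\beta_1\ne0$. Choose a set $J$ of $r+1-\|\beta\|_0$ coordinates on which $\beta$ vanishes. Take $v=1_1$ and $c_j=1_J/j-\beta_11_1$. Then $\beta+c_j$ has $r$ nonzero entries. If $\delta<|\beta_1|$, every point $\beta+tc_j+sv$ in the range of (10) has $r+1$.

*Part 4.* Take $\beta=1_1$, $v=1_2/2-1_1$ and $c_j=v+1_2/j$. A point $b=\beta+tc_j+sv$ with $t>0$ has $b_1+2b_2>1$. But a feasible $b$ with small $|b_2|$ has $|b_1|\le1-|b_2|^q\le1-2|b_2|$.

*Part 5.* Some group $G$ with at least two members has $\alpha=\|\beta_G\|<1$. Write $\beta_G=\alpha u$, and let $u_j\to u$ with $u_j\ne u$, where $u$ and $u_j$ are unit vectors supported on $G$. Take $v=u-\beta$ and $c_j=u_j-\beta$. These are not parallel, since $v$ is nonzero outside $G$ and $c_j-v$ is a nonzero vector supported on $G$.

In the range of (10), $t+s$ is close to zero. So $b=\beta+tc_j+sv$ has $b_G=tu_j-\eta u$, where $\eta=-s-\alpha(1-t-s)$ is close to $1-\alpha>0$. Then $\|b_G\|\ge u_j'b_G>t-\eta$. The sum of the group norms of $b$ therefore exceeds $t-\eta+(1-t-s)(1-\alpha)=1$. ∎

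**Remark 2.**

(i) Convexity does not protect the estimate. Part 1 applies to the second-order cone and to the positive semidefinite cone, when their dimension is at least three.

(ii) The sets in Part 2 are those describable by a mixed integer linear program with bounded variables.

(iii) These failures concern almost sure convergence. For fixed designs and bounded variances, $\mathsf EQ_n$ is bounded, so (11) below gives convergence in probability for every $C$.

### C. Feedback case

Under feedback, convex constraints admit a pointwise characterization.

**Theorem 3.** *Let $d\ge3$, and let $C$ be a closed convex set not contained in a line. Then $C$ is harmless at $\beta$ under feedback if and only if no nondegenerate segment in $\partial C$ contains $\beta$.*

*Proof.* Suppose that on some sample path $e_n\to0$, while $\|h_n\|\ge\delta$ and $h_n/\|h_n\|\to u$ along a subsequence. The segment $[0,\delta u]$ lies in $D$. The half-open segments $[e_n,h_n)$ miss $D$, because their points are closer to $e_n$ than $h_n$ is. Every point of $[0,\delta u]$ is a limit of points of these segments. Hence $[0,\delta u]\subset\partial D$. This proves sufficiency.

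For necessity, let $[0,v]\subset\partial D$ with $v\ne0$. Choose linear coordinates $h=(w,z)$ in which $v=(1,0)$. We first find a metric in which projection onto $D$ fails, and then a design that realizes it.

*Step 1: geometry.* Let $K\subset\mathbb R^{d-1}$ be the closed convex cone generated by the $z$-components of $D$. It is not $\{0\}$, because $D$ is not contained in a line. It is not $\mathbb R^{d-1}$, because a hyperplane supporting $D$ at $v/2$ contains $[0,v]$. Since $d-1\ge2$, the cone $K$ has a boundary point $p$ of norm one.

Let $\nu$ be a unit outer normal to $K$ at $p$, so that $\nu'p=0$. Put $g=p+\nu$ and $a=(p-\nu)/2$. Then

$$a'g=0,\qquad a'p=\|a\|^2=\tfrac12,\qquad \|z-g\|^2\ge1+\|z-p\|^2\ \text{ for }z\in K .$$

Define $V_*$ by $\|(w,z)\|_{V_*}^2=w^2/12+\|z\|^2+(a'z-w)^2$. The squared $V_*$-distance from $(0,g)$ to $(1/2,p)$ is $1+1/48$. The squared distance from $(0,g)$ to any $(w,z)$ with $|w|\le1/4$ and $z\in K$ is at least

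$$1+\min_y\big\{\|y\|^2+(\tfrac12-w+a'y)^2\big\}=1+\tfrac23(\tfrac12-w)^2\ge1+\tfrac1{24}.$$

Let $D^\tau=\{(w,z/\tau):(w,z)\in D\}$, a subset of $\mathbb R\times K$. For $c\in D$, $\lambda>0$ and small $\tau$, the point $(1-\tau\lambda)v/2+\tau\lambda c$ lies in $D$. Hence $\operatorname{dist}((1/2,p),D^\tau)\to0$ as $\tau\to0$. Consequently:

(∗) If $\tau$ is small and $e$ is close to $(0,g)$, the $V_*$-projection of $e$ onto $D^\tau$ has $|w|>1/4$.

*Step 2: the design.* Take i.i.d. $N(0,1)$ noise and $\lambda_j=25^j$. Round $j$ starts with $V=\operatorname{diag}(\lambda_j/12,\,uI)$ for some $u>0$. For $j=1$, this is arranged with $d$ initial regressors along the axes. Each round has three parts.

(a) Repeatedly double $u$, each time by adding $d-1$ regressors of length $\sqrt u$ along the $z$-axes. Stop when $\tau=\sqrt{\lambda_j/u}$ satisfies $\tau<1/j$ and $\|e_z/\tau-g\|<1/j$.

(b) Add the regressor $\sqrt{\lambda_j}\,(-1,a/\tau)$.

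(c) Add $\sqrt{\lambda_j}\,(1,a/\tau)$. This gives $V=\operatorname{diag}(\lambda_{j+1}/12,\,u(I+2aa'))$. Then add regressors with zero $w$-component to raise the second block to $2uI$.

Part (a) ends a.s. Indeed, $e_z/\tau=\xi/\sqrt{\lambda_j}$, where $\xi=S_z/\sqrt u$ and $S_z$ is the $z$-component of $S$. At successive doublings, $\xi$ follows the recurrent autoregression $\xi\mapsto(\xi+N(0,I))/\sqrt2$, which visits every open ball infinitely often. The regressors depend only on past outputs, and (A1) holds.

*Step 3: the errors.* Except just after (b), $V$ is block diagonal, so $e_w$ and $e_z$ are the errors of two separate regressions. The first is scalar, and the second has condition number at most two. By Lemma 1, both errors tend to zero along these times.

Now use the coordinates $(w,z/\tau)$. Just before (b), the error $e$ tends to $(0,g)$ as $j\to\infty$. Just after (b), the Gram matrix is $\lambda_jV_*$. With $x_*=(-1,a)$ and $\epsilon$ the noise of that observation, the new error is

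$$e+V_*^{-1}x_*\big(\epsilon/\sqrt{\lambda_j}-x_*'e\big).$$

Since $x_*'(0,g)=0$ and $\epsilon/\sqrt{\lambda_j}\to0$ a.s., this also tends to $(0,g)$. As $\tau\to0$, it tends to zero in the original coordinates. Thus $e_n\to0$ a.s. along the whole sequence. By (∗), however, the $w$-coordinate of $h_n$ exceeds $1/4$ in absolute value just after (b) in every late round. ∎

**Remark 3.** Ridge regression is harmless under feedback. For $d\ge3$, the LASSO fails at every boundary point. So does ridge regression with one unpenalized coordinate, whose feasible set is a cylinder. Both are harmless for fixed designs, by Theorem 1.

### D. Excitation thresholds

We next determine how much excitation protects an arbitrary constraint.

**Theorem 4.** *Let $C$ be any closed set containing $\beta$.*

*(i) Under (A1) and (A3), $\|h_n\|^2=O(\log\lambda_{\max}(n)/\lambda_{\min}(n))$ a.s.*

*(ii) For a fixed design satisfying (A1) and i.i.d. $N(0,\sigma^2)$ noise,*

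$$\limsup_n\|h_n\|^2\le2\sigma^2\limsup_n\frac{\log\log\lambda_{\max}(n)}{\lambda_{\min}(n)}\quad\text{a.s.}$$

*The constant $2$ cannot be lowered for best subset selection.*

*Proof.* Since $0\in D$, we have $\|h_n-e_n\|_{V_n}^2\le Q_n$. Hence

$$\|h_n-e_n\|^2\le Q_n/\lambda_{\min}(n),\qquad\|e_n\|^2\le Q_n/\lambda_{\min}(n). \tag{11}$$

Lemma 1 now gives (i).

For (ii), fix $\eta>0$. Let block $j$ consist of the $n$ with $(1+\eta)^j\le\det V_n<(1+\eta)^{j+1}$, and let $N$ be its last index. For $n$ in the block, the eigenvalues of $V_n^{-1}V_N$ are at least one and have product below $1+\eta$. So $Q_n\le(1+\eta)\|V_N^{-1/2}S_n\|^2$. By Lévy's inequality,

$$\mathsf P\Big(\max_{n\le N}\|V_N^{-1/2}S_n\|^2>2\sigma^2(1+\eta)\log j\Big)\le2\,\mathsf P\big(\chi_d^2>2(1+\eta)\log j\big),$$

which is summable in $j$. Since $j=O(\log\lambda_{\max}(n))$ and $\eta$ is arbitrary, $\limsup Q_n/\log\log\lambda_{\max}(n)\le2\sigma^2$ a.s. Combine this with (11) and $e_n\to0$.

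For sharpness, take $d=2$, $C=\{\|b\|_0\le1\}$, $\beta=(1,0)$ and $0<c<2$. Alternate regressors along the two axes so that

$$V_{2j}=\operatorname{diag}\big(c\sigma^2\log(j+1),\ (j!)^2\big).$$

Then $\log\log\lambda_{\max}/\lambda_{\min}\to1/(c\sigma^2)$. Let $Z_j$ be the second coordinate of $S_{2j}$ divided by $\sigma j!$. It is the sum of a term tending to zero a.s. and an independent sequence of centered Gaussians with variances tending to one. Hence $\limsup Z_j^2/\log j=2$ a.s.

At time $2j$, problem (1) selects the second coordinate whenever $Z_j^2>c\log(j+1)\,(1+e_{2j,1})^2$. This happens infinitely often, so $\limsup\|h_n\|^2\ge1$. Thus the bound fails with any constant smaller than $c$, and $c<2$ was arbitrary. ∎

**Remark 4.** Part (i) is a direct consequence of [4]. It shows that the slower rate in [1] comes from the analysis there, and that every constraint attains the Lai–Wei rate. The iterated logarithm in (ii) arises for the same reason as in the order selection rule of [9].

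## IV. An Explicit Example

We now show that the LASSO can converge to a wrong vector exactly at the threshold of Theorem 4(i). The construction uses regressors with a common explosive root, a known source of inconsistency for OLS itself [16]. Here an additional regressor repairs OLS, and the constraint undoes the repair.

Let the $\epsilon_i$ be independent uniform signs, $\beta=(1,1,1)$ and $C=\{\|b\|_1\le3\}$. Starting from $\xi_1=\zeta_1=0$, set

$$\xi_{i+1}=2\xi_i+\epsilon_i,\qquad\zeta_{i+1}=2\zeta_i+\epsilon_i\log i,\qquad x_i=(2^i-\zeta_i,\ 1+\xi_i-\zeta_i,\ -\zeta_i).$$

**Theorem 5.** *Almost surely, $\lambda_{\min}(n)=\Theta(n)$, $\log\lambda_{\max}(n)=\Theta(n)$, and OLS converges to $\beta$. However,*

$$\beta^n\to\beta+\tfrac38\,(Z,\ -1,\ 1-Z),\qquad Z=\sum_{j\ge1}2^{-j-1}\epsilon_j .$$

*Proof.* Put $s_i=\sum_{k\ge0}2^{-k-1}\epsilon_{i+k}$ and $\tilde Z=\sum_{j\ge1}2^{-j-1}\epsilon_j\log j$. Then

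$$\xi_i=2^iZ-s_i,\qquad\zeta_i=2^i\tilde Z-s_i\log i+O(1/i).$$

For $h\in\mathbb R^3$, let $\theta=-(h_1+h_2+h_3)$; subscripts on $h$ denote coordinates in this proof. Use the variables

$$\phi=\big(2^nn^{-1/2}(h_1+Zh_2+\tilde Z\theta),\ \ h_2,\ \ \theta\log n\big).$$

In these variables the $i$th regressor is

$$\Big(\sqrt n\,2^{i-n},\ \ 1-s_i,\ \ \frac{-s_i\log i+O(1/i)}{\log n}\Big).$$

The sequence $(s_i,\epsilon_i)$ is bounded, stationary and ergodic, with $\mathsf Es_i=0$, $\mathsf Es_i^2=1/3$ and $\mathsf Es_i\epsilon_i=1/2$. Also $n^{-1}\sum_{i\le n}(1-\log i/\log n)\to0$. So the Gram matrix and the vector $S_n$ in these variables, divided by $n$, converge a.s. to

$$\begin{pmatrix}4/3&0&0\\0&4/3&1/3\\0&1/3&1/3\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0\\-1/2\\-1/2\end{pmatrix}.$$

The unconstrained minimizer therefore satisfies $\phi\to(0,0,-3/2)$, which gives $h\to0$.

The minimizer subject to $\theta\ge0$ satisfies $\phi\to(0,-3/8,0)$, which gives $h\to\frac38(Z,-1,1-Z)$. Since $|Z|\le1/2$, the corresponding $\beta+h$ eventually has positive entries, and so lies in $C$. As $D$ is contained in the half-space $\theta\ge0$, this point solves (1).

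Finally, $h'V_nh$ is of order $n\|\phi\|^2$, which is at least of order $n\|h\|^2$. It is of order $n$ for $h=(-Z,1,Z-1)$. Hence $\lambda_{\min}(n)=\Theta(n)$. The trace of $V_n$ is of order $4^n$, which gives the claim about $\lambda_{\max}(n)$. ∎

On the same data, ridge regression with any radius $r\ge\sqrt3$ converges to $\beta$, by Theorem 3.

## V. Conclusions

A correct regularization constraint can destroy the strong consistency of least squares. For fixed designs, polyhedral and convex $\ell_q$ constraints retain the full Lai–Robbins–Wei theorem, while best subset selection, the group LASSO and all closed cones other than convex polyhedra do not. Under feedback, the deciding property of a convex constraint is whether the true vector lies on a boundary segment. The failures are confined to $\lambda_{\min}$ of order at most $\log\log\lambda_{\max}$ for fixed designs with Gaussian noise, and at most $\log\lambda_{\max}$ under feedback and (A3). Both orders are attained.

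For fixed designs, our classification is complete for closed cones and for finite unions of polytopes. We have not characterized all harmless convex sets in that setting.

## References

[1] T. Wang and I. Ch. Paschalidis, "Convergence of parameter estimates for regularized mixed linear regression models," arXiv:1903.09235, 2019.

[2] T. W. Anderson and J. B. Taylor, "Strong consistency of least squares estimates in normal linear regression," *Ann. Statist.*, vol. 4, 1976.

[3] T. L. Lai, H. Robbins, and C. Z. Wei, "Strong consistency of least squares estimates in multiple regression II," *J. Multivariate Anal.*, vol. 9, 1979.

[4] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, 1982.

[5] C.-F. Wu, "Asymptotic theory of nonlinear least squares estimation," *Ann. Statist.*, vol. 9, 1981.

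[6] K. Skouras, "Strong consistency in nonlinear stochastic regression models," *Ann. Statist.*, vol. 28, 2000.

[7] C. Jacob, "Conditional least squares estimation in nonstationary nonlinear stochastic regression models," *Ann. Statist.*, vol. 38, 2010.

[8] L. Pronzato, "Asymptotic properties of nonlinear estimates in stochastic models with finite design space," *Statist. Probab. Lett.*, vol. 79, 2009.

[9] E. J. Hannan and B. G. Quinn, "The determination of the order of an autoregression," *J. Roy. Statist. Soc. B*, vol. 41, 1979.

[10] J. Wang, "Asymptotics of least-squares estimators for constrained nonlinear regression," *Ann. Statist.*, vol. 24, 1996.

[11] V.-E. Brunel, "Asymptotics of constrained M-estimation under convexity," arXiv:2511.04612, 2025.

[12] S. Chatterjee, "A new perspective on least squares under convex constraint," *Ann. Statist.*, vol. 42, 2014.

[13] O. Al-Ghattas, "Risk reversal for least squares estimators under nested convex constraints," arXiv:2601.16041, 2026.

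[14] E. E. Leamer and G. Chamberlain, "A Bayesian interpretation of pretesting," *J. Roy. Statist. Soc. B*, vol. 38, 1976.

[15] C. A. Akemann, G. C. Shell, and N. Weaver, "Locally nonconical convexity," *J. Convex Anal.*, vol. 8, 2001.

[16] P. C. B. Phillips and T. Magdalinos, "Inconsistent VAR regression with common explosive roots," *Econometric Theory*, vol. 29, 2013.

[17] F. A. Valentine, *Convex Sets*. McGraw-Hill, 1964.
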